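# The Minimax Regret of Online Value of Information: Four Phases under a Small Test Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online value of information problem of Chen, Renders, Chehreghani and Krause. In each of $k$ sessions, an agent performs at most $\tau$ of $n$ binary tests, makes a decision, and then learns which of $m$ hidden states occurred. The tests are conditionally independent given the state, with unknown probabilities. For equally likely states, at most $m+1$ decisions, $m\le 2n$ and $2\le\tau\le n/C$ with $C$ an absolute constant, we prove that the minimax regret is
$$\min\Big\{k,\ \big(n^{\tau-1}m^{\tau-2}(k+mn)\big)^{1/\tau}+\sqrt{\min\{m,2^\tau\}\,nk}\Big\}$$
up to polylogarithmic factors.

For a fixed budget $\tau\ge3$ this rate has four phases. It is first linear, then flat at $nm^{1-1/\tau}$, then grows like $k^{1/\tau}$, and finally equals $\sqrt{nk}$. The lower bounds for the two middle phases come from planted parities. The matching learner, which is not computationally efficient, splices together observations from different sessions. For small budgets it improves by a power of $m$ on the $\sqrt{mnk}$ rate that follows from work on latent MDPs.

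## 1 INTRODUCTION

A troubleshooting agent can ask each customer only a few questions before it proposes a fix. If it does not know how symptoms depend on root causes, the same questions must also teach it the model. With $n$ questions and $m$ root causes the model has $mn$ parameters, and a session touches only a few of them. We ask how much utility the agent has to give up while it learns.

**Online learning of VoI.** Chen et al. [6] posed this problem for the value of information (VoI). For posterior sampling over $k$ sessions with budget $\tau$, they gave the regret bound
$$O\big(\tau S\sqrt{nk\tau\log(Snk\tau)}+k\eta\big).$$
Here $S$ counts belief states, of which there can be $2^\tau\binom n\tau$. The term $k\eta$ accounts for their approximate planner. The first term is the cost of learning, and it is the subject of this paper. The best general bound we know of comes from Zhou, Wang and Du [18], whose theorem on latent MDPs specializes to $\tilde O(\sqrt{mnk})$ when $m=O(n)$.

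**What is missing.** The rate $\sqrt{mnk}$ is the cost of solving a separate $n$-armed bandit for every hidden state. The lower bound in [18] forces this cost by letting the observations identify the state. With far fewer than $\log m$ binary tests, the state cannot be identified. The agent then needs only certain averages over the states, and the cost of learning these averages has not been determined.

**Our contribution.** We determine the minimax regret up to polylogarithmic factors. We assume a uniform prior, at most $m+1$ decisions, $m\le2n$ and $2\le\tau\le n/C$. For fixed $\tau\ge3$ the answer is as follows.

| Number of sessions | Minimax regret, up to logarithms |
|---|---|
| $k\le nm^{1-1/\tau}$ | $k$ |
| $nm^{1-1/\tau}\le k\le nm$ | $nm^{1-1/\tau}$ |
| $nm\le k\le nm^2$ | $(n^{\tau-1}m^{\tau-2}k)^{1/\tau}$ |
| $k\ge nm^2$ | $\sqrt{nk}$ |

For example, take $m=n$ and $\tau=3$. The average regret becomes small after about $n^{5/3}$ sessions, when almost none of the $n^2$ parameters has been sampled even once. In the worst case no learner does this sooner. The regret then stays level until $k=n^2$, grows as $nk^{1/3}$ until $k=n^3$, and only afterwards follows a square-root law.

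In the long run, therefore, the coefficient of $\sqrt{nk}$ in the bound of [6] can be lowered to $\sqrt{\min\{m,2^\tau\}}$ and no further, up to logarithms. For small budgets this requires an additive term, which we also determine. When $\tau\ge\log m$, the middle phases disappear and the rate is $\min\{k,\sqrt{mnk}\}$.

## 2 ONLINE VALUE OF INFORMATION

**The model.** The hidden state $Y$ is uniform on $m$ values. Given $Y=y$, the outcomes of the $n$ binary tests are independent, and test $i$ is positive with probability $\theta_{iy}$. The table $\theta$ is unknown. The utility $u(d,y)\in[0,1]$ is known, and there are at most $m+1$ decisions $d$. The application in [6] has a uniform prior, $m+1$ decisions, $m\approx1100$ and $n\approx950$.

A *policy* $\pi$ is a decision tree of depth at most $\tau$ with decisions at its leaves. No test is repeated along a path. Write $V_\theta(\pi)$ for its expected utility and $V^*_\theta=\max_\pi V_\theta(\pi)$.

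In session $t$ the learner chooses a policy $\pi_t$, possibly at random, and runs it on a fresh state with fresh outcomes. It sees the outcomes of the tests it performed, and then the state. The number of sessions $k$ is known.

**Regret.** The *regret* is $\mathbb E\sum_{t\le k}\big(V^*_\theta-V_\theta(\pi_t)\big)$. Chen et al. score only the choice of tests, which amounts to relabeling the leaves of $\pi_t$ with the best decisions under the true table. We call this smaller quantity the *VoI regret*. Our lower bounds hold for VoI regret and our upper bounds hold for regret.

Let $\mathcal R^*$ be $\sup_u\inf_{\rm learner}\sup_\theta$ of either quantity. Throughout, $c,C,C_1$ are positive absolute constants, and $\log$ is to base 2. Put
$$\Phi=\big(n^{\tau-1}m^{\tau-2}(k+mn)\big)^{1/\tau},\qquad \Psi=\min\Big\{k,\ \Phi+\sqrt{\min\{m,2^\tau\}\,nk}\Big\}.$$

**Theorem 1.** *If $2\le\tau\le n/C$, $2\le m\le2n$ and $k\ge1$, then*
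$$\frac{c\,\Psi}{\log^4 n}\ \le\ \mathcal R^*\ \le\ C\,\Psi\log^{10}(mnk).$$
*The upper bound holds for all $m\ge2$ and $2\le\tau\le n$.*

In [6] the budget is set large enough for a greedy planner to finish. Here it is a free parameter, and our hard instances are not required to satisfy that rule.

## 3 LOWER BOUNDS ON THE REGRET

Let $g_0=\lceil C_1 2^\tau\tau^5\log n\rceil$, with $C_1$ sufficiently large.

**Theorem 2.** *Let $2\le\tau\le n/C$ and $2\le m\le2n$. For each bound below, there are a utility and a distribution over tables under which every learner has at least that expected VoI regret.*

*(a) $c\min\big\{k,\sqrt{\min\{m,2^\tau\}\,nk/\log m}\big\}$.*

*(b) $c\min\{k,\ nm^{1-1/\tau}/\tau\}-1$, provided $m\ge4g_0$.*

*(c) $c\,(n^{\tau-1}m^{\tau-2}k)^{1/\tau}\big/\big(\tau^3\sqrt{\log n}\big)-1$, provided $m\ge4g_0$, $\tau\ge3$ and $nm\le k\le nm^2$.*

The proofs are in Appendix A. Part (a) adapts the usual bandit argument. The other two parts work as follows.

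**The plateau.** Give every state a binary label and random deterministic outcomes, subject to one constraint: the parity of a hidden set of $\tau$ tests equals the label. Nothing about this set is learned until all of its tests have been seen on a single state, possibly in different sessions. After $k$ sessions each state has revealed about a $k/(mn)$ fraction of its tests. So the learner needs $m(k/mn)^\tau\gtrsim1$.

**The third phase.** Now plant a parity of $\tau-1$ tests on only one group of about $g$ states, and provide a *gate* test that recognizes each group. Finding the parity gains about $g/m$ per session. We also provide $\tau-1$ known, weakly informative tests, so that every search displaces a useful test and costs utility.

The learner can abstain and lose $kg/m$, or it can search and lose $mn/g^{1/(\tau-1)}$. Balancing the two gives (c). The known tests behave identically on all states with the same group and label. This prevents the learner from concentrating its search on a few states of each group.

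## 4 A MATCHING LEARNER

**Theorem 3.** *Let $2\le\tau\le n$ and $m\ge2$. For every utility, there are learners whose regret on every table is*

*(a) $O\big(\sqrt{mnk}\,\log(mnk)\big)$;*

*(b) $O\big(R\log^{10}(mnk)\big)$ with $R=\Phi+\sqrt{2^\tau nk}$, provided $2^\tau\le m$.*

Part (a) is essentially known [18], and we include a short proof for completeness. We now describe the learner for (b). Both proofs are in Appendix B.

**Paths and designs.** We may restrict attention to policies that always perform exactly $\tau$ tests. Treat the decision $d$ as step $\tau+1$, with a fictitious outcome that equals 1 with probability $u(d,y)$.

A *path* $a$ is a sequence of actions and outcomes from the start of a session. Let $r_a(y)$ be the product of its outcome probabilities given $y$, and let $w(a)=\mathbb E\,r_a(Y)$. Then $V_\theta(\pi)$ is the sum of $w(a)$ over the complete paths of $\pi$ that end in 1.

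A *move* $e=(a,i)$ is a path followed by one more action. The number of paths and the number of moves are each at most $Z=(2n+1)^\tau(2m+3)$.

A *design* $\mu$ is a distribution over a set $\Pi$ of policies. Write $\mu(e)$ and $\mu(a)$ for the probabilities that a policy drawn from $\mu$ contains $e$ and $a$, respectively. These do not depend on $\theta$. Fix a design $\mu_0$ with $\mu_0(e)\ge1/(2Z)$ for every move used in $\Pi$, and $\mu_0(e)\ge1/(2n)$ for every first move used in $\Pi$. An equal mixture of two uniform covers has this property.

**The algorithm.** The learner eliminates policies using lower confidence bounds on the numbers $w(a)$. It estimates $r_a(y)$ by multiplying factors obtained in different sessions with the same state.

The difficulty is that it cannot compute which states a design will cover, because most of the table is unseen. It therefore measures where probability mass is missing from its lower bounds, and moves the design there. Let $T=\lceil\log(4Z)\rceil$.

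> **Algorithm 1: Elimination by splicing.** Start with $\Pi$ equal to all policies. For $L=R,2R,4R,\dots$, while $L\le k$, run the following epoch.
>
> 1. Choose $\mu_0$ for $\Pi$, and set $\hat w(\emptyset)=1$.
> 2. For $j=1,\dots,\tau+1$, set $\mu_1=\mu_0$ and run rounds $\ell=1,\dots,T$:
>    - Use $\mu_\ell$ to obtain lower estimates $\hat w_\ell$ for the paths of length $j$ (Lemmas 6 and 7).
>    - For each move $(a,i)$ at step $j$, put $c_\ell(a,i)=\big(\hat w(a)-\hat w_\ell(a,i,0)-\hat w_\ell(a,i,1)\big)_+$.
>    - Let the design $\nu_\ell$ maximize $\sum_e\mu_\ell(e)c_\ell(e)\ln\nu(e)$, and put $\mu_{\ell+1}=(\nu_\ell+\mu_0)/2$.
>
>    After these rounds, set $\hat w=\max_\ell\hat w_\ell$ on the paths of length $j$.
> 3. Let $\hat V(\pi)$ be the sum of $\hat w$ over the complete paths of $\pi$ that end in 1. Let $\omega(\pi)$ be one minus the sum of $\hat w$ over all complete paths of $\pi$, and let $\omega=\max_{\pi\in\Pi}\omega(\pi)_+$. Keep the policies with $\hat V(\pi)\ge\max_\Pi\hat V-\omega$.
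>
> After the last epoch, play any surviving policy. Stop whenever $k$ sessions have been used.

## 5 RELATED WORK

**Online information gathering.** Rahbar et al. [14] extend the approach of [6] to online decision trees. Rahbar, Åkerblom and Chehreghani [13] prove a Bayesian bound of $O(mn\sqrt{k\log k})$ for regret measured in testing cost. Chen and Al Kontar [5] obtain the rate $k^{2/3}$ for costly correlated tests when the reward is not observed. Agarwal et al. [2] give square-root regret for monotone problems with independent variables. The $k^{1/\tau}$ phase found here occurs even though the state, and hence the reward, is always revealed.

**States revealed in hindsight.** Kwon et al. [12] introduced latent MDPs with the context given in hindsight. Zhou et al. [18] proved nearly horizon-free upper bounds and a lower bound for them. Theorem 2(a) borrows their device of encoding the context in the first observations, together with the change-of-measure argument of [3].

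**Partial observations and collisions.** Rezvan et al. [15] learn acquisition policies from data with randomly missing features, without using conditional independence. The exponent $1-1/\tau$ is familiar as the threshold for $\tau$-fold collisions, for instance in the estimation of Rényi entropy [1]. Kong and Valiant [11] estimate the best achievable accuracy from too few samples to learn a predictor.

**Tools.** Policy elimination with a covering design follows Dudík et al. [8]. Our reweighting step is a variant of the multiplicative algorithm for optimal design [16], and its telescoping analysis is close to that of [7]. The lower confidence bounds use the constructions of [4, 17]. Chain inequalities for the Hellinger distance appear in [9], and the binomial tail bound is from [10].

## 6 CONCLUSION

For a uniform prior, at most $m+1$ decisions, $m\le2n$ and $2\le\tau\le n/C$, the minimax regret of online VoI is $\Psi$ up to polylogarithmic factors. We have not determined the rate when $m\gg n$ or when the prior is far from uniform. The learner searches over all policies and is not efficient. The hard distributions are not products of Beta distributions, so smaller Bayesian regret remains possible for the priors used in the experiments of [6].

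## A PROOFS OF THE LOWER BOUNDS

In this appendix outcomes are written as $\pm1$. Every upper bound on $V_\theta(\pi)$ below holds for all labelings of the leaves, so the conclusions apply to VoI regret. Since $n\ge2C$, we may assume that $n$ is large.

### A.1 PROOF OF THEOREM 2(a)

**The instance.** Put $q=\min\{\tau-1,\lfloor\log m\rfloor-1\}$, $K=2^q$ and $b=\tau-q$. Then $K\ge\min\{m,2^\tau\}/4$ and $b/\tau\ge1/\log m$.

Assign $\lfloor m/(2K)\rfloor$ states to each pair of an address $z\in\{\pm1\}^q$ and a label $s=\pm1$. These states have total mass $p\ge1/2$, and their utility is $\mathbf 1\{d=s\}$. The remaining states have utility 0, and all their tests are fair coins.

The first $q$ tests reveal the address. From the others form $b$ disjoint blocks of equal size $B\ge n/(2b)$. For each address and block, choose one *good* test uniformly and independently. At that address it has mean $\gamma s$, where $\gamma\le1/(4\sqrt b)$ is fixed below. All other entries are fair coins.

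**The optimal value.** Read the address and let $X$ be the sum of its $b$ good tests. With $x=1/\sqrt b$,
$$\mathbb E[s\sin(xX)]=\operatorname{Im}(\cos x+\mathrm i\gamma\sin x)^b\ge\gamma\sqrt b/8.$$
Indeed, the modulus is at least $1/2$, and the argument $b\arctan(\gamma\tan x)$ lies in $[\gamma\sqrt b/2,\ 2\gamma\sqrt b]$. Guessing $+1$ with probability $(1+\sin(xX))/2$ shows that $V^*_\theta\ge p/2+\gamma\sqrt b/32$.

**Other policies.** Let $G$ count the good tests performed in a session. At a fixed address, each contributes at most $3\gamma^2$ to the KL divergence between the two labels, in either direction. Pinsker's and Jensen's inequalities give $V_\theta(\pi)\le p/2+\gamma\sqrt{\mathbb EG}$. The VoI regret is therefore at least $k\gamma\sqrt b/64$ if the total count over all sessions satisfies
$$\mathbb EG_{\rm tot}\le2^{-12}kb.\tag{1}$$

**Counting good tests.** Condition on the sequence of states, and let $k_z$ count the sessions with address $z$. Put $\epsilon=2^{-14}$ and $\kappa=\tau k_z/(\epsilon b)$. At most $\epsilon b$ blocks receive more than $\kappa$ tests at address $z$. These blocks contribute at most $\epsilon bk_z$ good tests.

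Fix $z$, one block, and the good tests of all other address–block pairs. Let $N_i\le k_z$ count the occurrences of test $i$ among the first $\lfloor\kappa\rfloor$ tests from this block at this address. Let $P_i$ be the law of the history up to that point when $i$ is good, and let $P_0$ be its law when no test of the block is good at $z$.

Then $\mathrm{KL}(P_0\|P_i)\le\gamma^2\mathbb E_0N_i$ and $\sum_i\mathbb E_0N_i\le\kappa$. By Pinsker's inequality,
$$\frac1B\sum_i\mathbb E_iN_i\le\frac\kappa B+k_z\gamma\sqrt{\frac\kappa B}.$$
By Cauchy–Schwarz, $\mathbb Ek_z^{3/2}\le\mathbb Ek_z\sqrt{1+k/K}$. Summing over blocks and addresses gives
$$\frac{\mathbb EG_{\rm tot}}{kb}\le\epsilon+\frac{2\tau}{\epsilon n}+\gamma\sqrt{\frac{2\tau(1+k/K)}{\epsilon n}}.$$

Take $C\ge2/\epsilon^2$ and $\gamma=c\min\{b^{-1/2},\sqrt{nK/(\tau k)}\}$ with $c$ small. Each term is then at most $\epsilon$, so (1) holds. The VoI regret is at least a constant times $\min\{k,\sqrt{nKkb/\tau}\}$. ∎

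### A.2 PLANTED PARITIES

Parts (b) and (c) use the same family of tables. There are $2J$ *classes* $(j,s)$ with $j\le J$ and $s=\pm1$, each containing $g\ge g_0$ states. The two classes with index $j$ form *group* $j$. States that belong to a class are *ordinary*, and the rest are *special*.

There are $N\ge n/2$ *search tests*. The utility and the laws of all other tests are fixed in advance, and depend on an ordinary state only through its class.

Let $2\le r\le\tau$. Choose a group $j^*$ and a set $A^*$ of $r$ search tests uniformly at random. On special states the search tests are fair coins. On ordinary states their outcomes are deterministic. These outcomes are drawn once, as independent uniform signs, conditioned on their product over $A^*$ being $s$ at every state of class $(j^*,s)$.

Let $\theta^\circ$ be the table in which the search tests are fair coins on all states. A session *searches* if its state is ordinary and it performs a search test. It *hits* if its state is in group $j^*$ and it performs all of $A^*$. The probability that a policy searches is the same under $\theta$ and $\theta^\circ$. Put $\xi=1/(512\tau^2)$.

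**Lemma 4.** *With probability at least $3/4$ over the table, every policy satisfies*
$$V_\theta(\pi)\le V_{\theta^\circ}(\pi)+\xi\,\mathbb P[\text{search}]+\mathbb P[\text{hit}].$$

*Proof.* Fix a class and a sign pattern on a set $A$ of at most $\tau$ search tests. If the class is in group $j^*$, assume that $A\not\supseteq A^*$. The states of the class then match the pattern independently with probability $2^{-|A|}$.

By the Chernoff bound, the matching fraction exceeds $(1+\xi)2^{-|A|}$ with probability at most $\exp(-\xi^22^{-\tau}g/3)$. There are at most $2J(2N+1)^\tau$ choices. Since $g\ge g_0$, with probability at least $3/4$ none of these events occurs.

Now sum the utility over leaves and classes. Special states and leaves without search tests contribute equally under both tables. Hits contribute at most $\mathbb P[\text{hit}]$. Every other leaf–class pair has at most $1+\xi$ times its probability under $\theta^\circ$. ∎

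**Lemma 5.** *Let $\alpha,\beta>0$. Suppose that with probability at least $3/4$ over the table, every policy satisfies*
$$V^*_\theta-V_\theta(\pi)\ge\alpha+\beta\,\mathbb P[\text{search}]-\mathbb P[\text{hit}].\tag{2}$$
*Then every learner has expected VoI regret at least*
$$\tfrac14\min\big\{\alpha k,\ \beta Jg^{1-1/r}n/(96\tau)\big\}-1.$$

*Proof.* Put
$$b=\frac{N}{2\tau(8g)^{1/r}},\qquad Q=\frac{Jbg}{8}\ge\frac{Jg^{1-1/r}n}{96\tau}.$$
Since $2^\tau\le g\le m/2\le n$ and $n$ is large, we have $b\ge\sqrt n/(12\tau)\ge r$ and $Q\ge1$.

Let $t_0$ be the first session by whose end $Q$ or more sessions have searched, or $k$ if that is earlier. Call a pair $(j,A)$ *exposed* once there is a state in group $j$ on which every test of $A$ has been performed, not necessarily in the same session. We claim that
$$\mathbb P[(j^*,A^*)\text{ is exposed by }t_0]\le1/2.\tag{3}$$

Consider the null experiment in which the signs are drawn without conditioning. Any history that does not expose $(j^*,A^*)$ has the same probability in both experiments, because the signs it reveals are independent and uniform in both. So it suffices to prove (3) in the null experiment, where the history is independent of $(j^*,A^*)$.

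At most $2Q$ sessions search by time $t_0$. Hence at most $J/4$ groups receive more than $bg$ searching sessions. Call the other groups *light*.

All states of a class behave identically until the first search test of a session. Thus, given the past, the class, and the fact that the session searches, its state is uniform in the class. The states of the successive searching sessions in a class can therefore be read from an i.i.d. uniform sequence.

Let $B_y$ count the occurrences of $y$ among the first $\lfloor bg\rfloor$ terms of this sequence. It is binomial with mean at most $b$, so $\mathbb EB_y^r\le(b+r)^r\le(2b)^r$. If the group of $y$ is light, at most $\tau B_y$ search tests have been performed on $y$. The fraction of $r$-sets exposed in a light group is thus at most $\sum_y(\tau B_y/N)^r$, summed over the states of that group. This sum has expectation at most $2g(2\tau b/N)^r=1/4$. Adding the two contributions of $1/4$ proves (3).

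Let $t_1$ be the earlier of $t_0$ and the session that exposes $(j^*,A^*)$. At most one hit occurs up to $t_1$. Each session has nonnegative regret, and the event $\{t\le t_1\}$ is determined before session $t$. For a table that satisfies (2), the VoI regret is therefore at least
$$\mathbb E\big[\alpha t_1+\beta\cdot\#\{\text{searching sessions up to }t_1\}\big]-1.$$
If there is no exposure by $t_0$, the bracket is at least $\min\{\alpha k,\beta Q\}$. With probability at least $1/4$, the table satisfies (2) and there is no such exposure. ∎

### A.3 PROOF OF THEOREM 2(b)

Take $J=1$, $g=\lfloor m/2\rfloor$, $r=\tau$ and $N=n$. The utility is $\mathbf 1\{d=s\}$ on ordinary states, which have mass $p\ge2/3$, and 0 otherwise.

Reading $A^*$ gives $V^*_\theta=p$, while $V_{\theta^\circ}(\pi)=p/2$ for every policy. Lemma 4 therefore gives (2) with $\alpha=\beta=1/8$. Lemma 5 completes the proof. ∎

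### A.4 PROOF OF THEOREM 2(c)

**The instance.** Let $g_0\le g\le m/4$, $J=\lfloor m/(4g)\rfloor$, $r=\tau-1$ and $\gamma=1/(4\tau)$. The ordinary states have mass $p\le1/2$, and each group has mass $\rho=2g/m$. There are three kinds of tests.

- Gate $j$, for $j\le J$, is positive exactly on group $j$ and on the special states.
- Each of $r$ *weak* tests has mean $\gamma s$ on class $(j,s)$, and mean 0 on special states.
- The remaining $N=n-J-r\ge n/2$ tests are search tests.

Given any state, a pattern of weak outcomes has probability between $3/4$ and $4/3$ times its probability under fair coins. So, conditionally on the state being ordinary, the mean of $s$ given any set of weak outcomes lies in $[-1/3,1/3]$. Let $f^*$ be this mean given all $r$ weak outcomes. It takes at most $r+1$ values, and
$$v:=\mathbb E[(s-f^*)^2\mid\text{ordinary}]\ge8/9.$$

A decision has two parts. The first is a guess of whether the state is special. The second is a forecast $f$, which is either $\pm1$ or a possible value of $f^*$. This makes at most $2(\tau+2)\le m$ decisions. The utility is one minus the loss
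$$\tfrac1{32}\mathbf 1\{\text{the guess is wrong}\}+\tfrac18\mathbf 1\{\text{ordinary}\}(f-s)^2.$$

**A good policy for $\theta$.** Perform gate $j^*$. If it is positive, read $A^*$, guess "special" and forecast the parity. Otherwise read the weak tests, guess "ordinary" and forecast $f^*$. The expected loss is $\rho/32+(p-\rho)v/8$. Hence
$$V^*_\theta\ge1-pv/8+\rho/16.\tag{4}$$

**Searching is costly under $\theta^\circ$.** We show that every policy satisfies
$$V_{\theta^\circ}(\pi)\le1-pv/8-2\xi\,\mathbb P[\text{search}].\tag{5}$$

Under $\theta^\circ$, given that the state is ordinary, the group and the search outcomes are independent of $s$ and the weak outcomes. So the expected forecast loss is
$$pv/8+\tfrac18\mathbb E\big[(f-f^*)^2\,\mathbf 1\{\text{ordinary}\}\big].$$
Consider a leaf whose path contains a search test, and let $P$ be the probability of reaching it with an ordinary state. It suffices to show that this leaf adds at least $2\xi P$ to the loss beyond $pv/8$.

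Suppose first that the path omits a weak test. Condition on an ordinary state, its group and the outcomes of all other tests. These determine whether the leaf is reached. Let $x\in[-1/3,1/3]$ be the conditional mean of $s$. Then $f^*$ equals $(x\pm\gamma)/(1\pm\gamma x)$ with probabilities $(1\pm\gamma x)/2$. Its conditional variance is
$$\frac{\gamma^2(1-x^2)^2}{1-\gamma^2x^2}\ge\frac{\gamma^2}2.$$
The forecast is constant on the leaf, so the added loss is at least $\gamma^2P/16=2\xi P$.

Suppose instead that the path contains all $\tau-1$ weak tests. Then it contains one search test and no gate. It is reached with a special state with probability $(1-p)2^{-\tau}$, while $P\le\frac43p\,2^{-\tau}$. Either guess is therefore wrong with probability at least $3P/4$, and the added loss is at least $3P/128\ge2\xi P$. This proves (5).

**Choosing the group size.** Lemma 4, (4) and (5) give (2) with $\alpha=\rho/16$ and $\beta=\xi$. Since $Jg\ge m/8$, Lemma 5 gives VoI regret at least
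$$c\min\Big\{\frac{kg}m,\ \frac{mn}{\tau^3g^{1/(\tau-1)}}\Big\}-1.$$

Let $g_*=(nm^2/k)^{1-1/\tau}$. Then $1\le g_*\le m^{1-1/\tau}\le m/2$, and
$$\frac{kg_*}m=\frac{mn}{g_*^{1/(\tau-1)}}=(n^{\tau-1}m^{\tau-2}k)^{1/\tau}.$$
Take $g=\max\{g_0,\lfloor g_*/2\rfloor\}\le m/4$. We have $g_*/4\le g\le g_0g_*$. Since $\tau\ge3$, we also have $g_0^{1/(\tau-1)}=O(\sqrt{\log n})$. The bound follows. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 3(a)

Let $h^2(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. For a policy $\pi$ and tables $\theta,\theta'$, let $D$ be the expectation under $\theta$ of the sum of $h^2(\theta_{iY},\theta'_{iY})$ over the tests performed. We first show that
$$|V_\theta(\pi)-V_{\theta'}(\pi)|\le4\sqrt D.\tag{6}$$

Let $P$ and $Q$ be the two laws on the tree that branches first on $Y$ and then on the outcomes. Cut this tree at the first nodes $v$ with $Q(v)>4P(v)$. Write $h_v^2$ for the squared distance between the two branching laws at $v$. By telescoping, the squared distance on the cut tree is $\sum_v\sqrt{P(v)Q(v)}\,h_v^2\le2D$, where the sum is over its internal nodes.

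The total variation distance on the cut tree is thus at most $2\sqrt D$. At a cut node $(\sqrt Q-\sqrt P)^2\ge P$, so the cut nodes have $P$-mass at most $4D$. The total variation distance on the whole tree is at most $\min\{1,4D+2\sqrt D\}\le4\sqrt D$. This proves (6).

Let $\hat\theta_{iy}$ be the empirical mean of the $N_{iy}$ samples seen so far, and let $\beta=\ln(2mnk^2)$. Call a table $\theta'$ *plausible* if $N_{iy}h^2(\hat\theta_{iy},\theta'_{iy})\le\beta$ for all sampled entries. The mean of $N$ Bernoulli samples satisfies $\mathbb P[N\,\mathrm{KL}(\hat\theta\|\theta)>\beta]\le2e^{-\beta}$ [10], and $h^2\le\mathrm{KL}$. So the true table is always plausible, except with probability $1/k$.

In each session, maximize $V_{\theta'}(\pi)$ over policies and plausible tables, and play the maximizing policy. Two plausible tables satisfy $h^2(\theta_{iy},\theta'_{iy})\le8\beta/(N_{iy}+1)$. These bounds sum to at most $8\beta mn(1+\ln k)$ over all tests performed. By (6) and Cauchy–Schwarz, the regret is at most $1+4\sqrt{8\beta mnk(1+\ln k)}$. ∎

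### B.2 THREE LEMMAS

We may assume $R\le k$, since otherwise Theorem 3(b) is trivial. Put
$$M=m\lceil2R/(mn)\rceil,\qquad L'=4\tau R.$$
The learner attaches an independent uniform tag from $\{1,\dots,M/m\}$ to each revealed state. From now on, $y$ ranges over these $M$ equally likely tagged states.

An *exploratory* session performs one uniformly random test. Every design played by Algorithm 1 gives weight at least $1/(4n)$ to each first move that it uses.

**Lemma 6 (splicing).** *Let $\mu$ be such a design. Using in expectation at most $\tau L$ sessions drawn from $\mu$ and $\tau L'$ exploratory sessions, one can form nonnegative unbiased estimates $\hat r_a(y)$ for all paths with $\mu(a)>0$. They are independent across $y$. For every $y$ and every $1\le j\le\tau+1$,*
$$\sum_{|a|=j}\mu(a)\operatorname{Var}\hat r_a(y)\le\sigma:=\Big(1+\frac{Mn}{L'}\Big)^{\tau-2}\frac{Mn}L\Big(\tau+\frac{4Mn}L\Big).$$

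*Proof.* A *batch* consists of a Poisson$(L)$ number of sessions, each with an independent policy from $\mu$. All batch sizes below are Poisson, so the data for different states are independent. Fix $y$, put $H=L/M$, and write $\sigma_j$ for the sum to be bounded. Let $\theta(i,x)$ be the probability of outcome $x$ for test $i$ given $y$. All counts refer to sessions with state $y$.

*Step 1.* Take one batch. For a path $\alpha$ of length one, let $K_\alpha$ count the sessions that begin with $\alpha$. These counts are independent Poisson variables with means $H\mu(\alpha)r_\alpha$. Put $\hat r_\alpha=K_\alpha/(H\mu(\alpha))$. Then $\sigma_1=\sum_\alpha r_\alpha/H\le n/H$.

*Step 2.* Use the same batch. Put
$$\kappa(i|\alpha)=\frac{\mu(\alpha,i)}{\mu(\alpha)},\qquad\Lambda_i=\sum_\alpha\kappa(i|\alpha)K_\alpha.$$
Let $N(i,x)$ count the sessions whose second test is $i$ with outcome $x$. Given all the $K_\alpha$, this count is a sum of independent indicators with total mean $\Lambda_i\theta(i,x)$. Define
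$$\hat r_{(\alpha,i,x)}=\hat r_\alpha\,N(i,x)/\Lambda_i,$$
with value 0 if $K_\alpha=0$. If $K_\alpha>0$ and $\kappa(i|\alpha)>0$, then $\Lambda_i>0$. So the estimate is unbiased, and the law of total variance gives
$$\sigma_2\le\frac nH+\sum_{i,\alpha}\frac{\kappa(i|\alpha)}{H^2\mu(\alpha)}\,\mathbb E\frac{K_\alpha^2}{\Lambda_i}.$$

If $K$ is Poisson with mean $\zeta$, and $f\ge0$ is nonincreasing on the positive integers, then
$$\mathbb E[K^2f(K)]=\mathbb E[Kf(K)]+\zeta\,\mathbb E[Kf(K+1)]\le(1+\zeta)\,\mathbb E[Kf(K)].$$
Apply this to $K_\alpha$ and $f=1/\Lambda_i$, with the other counts fixed. We have $\zeta\le H\mu(\alpha)$, $\mu(\alpha)\ge1/(4n)$ and $\sum_\alpha\kappa(i|\alpha)K_\alpha/\Lambda_i\le1$. Hence
$$\sigma_2\le\frac nH\Big(2+\frac{4n}H\Big).$$

*Steps $3\le j\le\tau$.* For each $j$, take a fresh batch and a fresh Poisson$(L')$ number of exploratory sessions. Let $N(i,x)$ count the batch sessions whose $j$th test is $i$ with outcome $x$. Then $N(i)=N(i,0)+N(i,1)$ is Poisson with mean $Hq_i$, where
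$$q_i=\sum_{|a|=j-1}\mu(a,i)\,r_a.$$
The corresponding exploratory count $U(i,x)$ is Poisson with mean $\phi\,\theta(i,x)$, where $\phi=L'/(Mn)$. Put
$$\hat\theta(i,x)=\frac{N(i,x)+U(i,x)}{N(i)+\phi},\qquad\hat r_{(a,i,x)}=\hat r_a\,\hat\theta(i,x).$$

Given $N(i)$, the estimate $\hat\theta(i,x)$ is unbiased and has variance at most $\theta(i,x)/(N(i)+\phi)$. Therefore $\sum_x\mathbb E\hat\theta(i,x)^2\le1+1/\phi$, and
$$q_i\sum_x\operatorname{Var}\hat\theta(i,x)\le q_i\Big(1+\frac1\phi\Big)\mathbb E\frac1{N(i)+1}\le\frac{1+1/\phi}H.$$

The factors $\hat r_a$ and $\hat\theta$ are independent, so
$$\operatorname{Var}(\hat r_a\hat\theta)=\operatorname{Var}(\hat r_a)\,\mathbb E\hat\theta^2+r_a^2\operatorname{Var}\hat\theta.$$
Using $r_a^2\le r_a$ and $\sum_i\mu(a,i)=\mu(a)$, we obtain $\sigma_j\le(1+1/\phi)(\sigma_{j-1}+n/H)$. By induction, $\sigma_j\le\sigma$ for all $j\le\tau$.

*Step $\tau+1$.* Multiply by the known factor $u(d,y)$ or $1-u(d,y)$. This gives $\sigma_{\tau+1}\le\sigma_\tau$. ∎

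The individual variances in Lemma 6 are unknown. The next lemma gives a valid lower bound without them.

**Lemma 7 (lower estimates).** *Let $0<\lambda\le M/2$ and $\beta>0$. Two independent runs of Lemma 6 yield estimates $\hat w(a)$ with $\mathbb P[\hat w(a)>w(a)]\le e^{-\beta}$. For each length $j$ they satisfy*
$$\mathbb E\sum_{|a|=j}\mu(a)\big(w(a)-\hat w(a)\big)_+\le\frac{2\lambda\sigma}M+\frac{2^{\tau+1}(\beta+1)}\lambda.$$

*Proof.* Fix $a$. Let $X_y$ and $X'_y$ be the two copies of $\hat r_a(y)/M$, and put $b_y=\min\{X'_y,1/M\}$. Then $\lambda(X_y-b_y)\ge-1/2$. Define
$$\hat w=\sum_yb_y+\frac1\lambda\sum_y\ln\big(1+\lambda(X_y-b_y)\big)-\frac\beta\lambda.$$

Condition on the second copy. Independence across $y$ and the inequality $1+x\le e^x$ give $\mathbb Ee^{\lambda(\hat w-w)}\le e^{-\beta}$. This yields the probability bound, and also $\mathbb E(\hat w-w)_+\le1/\lambda$.

For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$. Moreover $\mathbb EX_y\le1/M$, so clipping can only move $X'_y$ closer to its mean. Hence $\mathbb E(X_y-b_y)^2\le2\operatorname{Var}X_y$. It follows that
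$$\mathbb E(w-\hat w)_+=\mathbb E(w-\hat w)+\mathbb E(\hat w-w)_+\le2\lambda\sum_y\operatorname{Var}X_y+\frac{\beta+1}\lambda.$$
Sum over $a$ with weights $\mu(a)$, using Lemma 6 and $\sum_{|a|=j}\mu(a)=2^j$. ∎

Lemma 7 controls the error only on average over the design. Reweighting extends the control to every policy.

**Lemma 8 (reweighting).** *Fix a step $j$. For any nonnegative numbers $c_\ell(e)$ on the moves at that step, the updates of Algorithm 1 ensure that every $\pi\in\Pi$ satisfies*
$$\sum_{e\in\pi}\min_\ell c_\ell(e)\le4\sum_{\ell=1}^T\sum_e\mu_\ell(e)c_\ell(e).$$

*Proof.* At $\nu_\ell$, the derivative of the objective in the direction of the point mass at $\pi$ is nonpositive. Since $\mu_{\ell+1}\ge\nu_\ell/2$, this gives
$$\sum_{e\in\pi}c_\ell(e)\frac{\mu_\ell(e)}{\mu_{\ell+1}(e)}\le2\sum_e\mu_\ell(e)c_\ell(e).$$
For each move $e$,
$$\prod_{\ell\le T}\frac{\mu_\ell(e)}{\mu_{\ell+1}(e)}\ge\mu_0(e)\ge2^{-T}.$$
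So in some round the ratio for $e$ is at least $1/2$. Summing the first display over $\ell$ proves the lemma. ∎

### B.3 PROOF OF THEOREM 3(b)

In the epoch with parameter $L$, use
$$\lambda=2^\tau L/R,\qquad\beta=\ln\big(ZTk(1+\log k)\big).$$
Since $L\le k$ and $R^2\ge2^\tau nk$, we have $\lambda\le R/n\le M/2$. By a union bound, with probability at least $1-1/k$ no estimate ever exceeds its true value. Call this event *validity*.

**One round.** Let $\Gamma=\sum_{|a|=j}\mu_\ell(a)(w(a)-\hat w_\ell(a))_+$ be the weighted error of a round. Conditionally on the past, Lemma 7 gives
$$\mathbb E\Gamma\le\frac{2W}{RL}+\frac{2(\beta+1)R}L,\qquad W=2^\tau\Big(1+\frac{Mn}{4\tau R}\Big)^{\tau-2}n(\tau k+4Mn).$$
We show that $W=O(\tau R^2)$.

If $mn\ge4R$, then $M=m$ and $2(1+mn/(4\tau R))\le mn/R$. Hence
$$W\le4\Big(\frac{mn}R\Big)^{\tau-2}\cdot2\tau n(k+mn)=\frac{8\tau\Phi^\tau}{R^{\tau-2}}\le8\tau R^2.$$

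If $mn<4R$, then $Mn\le6R$ and $2^\tau n\le mn\le4R$. Hence $W\le e^{3/2}(\tau R^2+96R^2)$.

In both cases $\mathbb E\Gamma=O\big((\tau+\beta)R/L\big)$.

**One epoch.** Telescoping over the tree of a policy gives
$$\omega(\pi)=\sum_{(a,i)\in\pi}\big(\hat w(a)-\hat w(a,i,0)-\hat w(a,i,1)\big)\le\sum_{e\in\pi}\min_\ell c_\ell(e).$$
Under validity, $\hat w(a)\le w(a)=w(a,i,0)+w(a,i,1)$. So each round has $\sum_e\mu_\ell(e)c_\ell(e)\le\Gamma$. By Lemma 8, $\omega\le\bar\omega:=4\sum\Gamma$, where the sum is over the $(\tau+1)T$ rounds of the epoch. Also
$$\mathbb E\bar\omega=O\big(\tau T(\tau+\beta)R/L\big).\tag{7}$$

Under validity, every $\pi\in\Pi$ satisfies $\hat V(\pi)\le V_\theta(\pi)\le\hat V(\pi)+\omega$. Indeed, the errors on its complete paths are nonnegative and sum to $\omega(\pi)$. An optimal policy therefore survives, and every survivor has value at least $V^*_\theta-2\bar\omega$.

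**All epochs.** Every session has nonnegative regret, so we may count all scheduled sessions, even those beyond session $k$. In expectation, an epoch uses $O(\tau^2TL)$ sessions from designs and $O(\tau^3TR)$ exploratory sessions.

Charge 1 for each exploratory session and for each session of the first epoch, where $L=R$. In a later epoch, charge each design session $2\bar\omega$, with $\bar\omega$ taken from the preceding epoch. The batch sizes are independent of that quantity. By (7), each epoch costs $O(\tau^3T^2(\tau+\beta)R)$ in expectation.

The last epoch has $L>k/2$, so playing a survivor afterwards costs no more than this. Failure of validity costs at most 1. There are at most $1+\log k$ epochs. Finally, $\tau\le\log m$ and $T,\beta=O(\log^2(mnk))$. The regret is therefore $O(R\log^{10}(mnk))$. ∎

## C PROOF OF THEOREM 1

**Upper bound.** Regret never exceeds $k$. Apply Theorem 3(a) if $2^\tau>m$, and Theorem 3(b) otherwise.

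**Lower bound.** If $k\ge mn$, then $\Phi\le mn\,(2k/(mn))^{1/\tau}\le\sqrt{2mnk}$. Thus $\Psi\le3\min\{k,\sqrt{mnk}\}$ for every $k$.

Suppose first that $m<4g_0$. Either $2^\tau\ge m$, or $\tau\le\log m$ and $2^\tau\ge cm/\log^6n$. In both cases Theorem 2(a) gives the result.

Now suppose that $m\ge4g_0$, so that $\tau\le\log(2n)$. Theorem 2(a) accounts for the square-root term of $\Psi$. It remains to account for $\min\{k,\Phi\}$, and there are three cases.

- If $k\le nm$, then $\Phi\le2nm^{1-1/\tau}$, and Theorem 2(b) applies.
- If $nm\le k\le nm^2$ and $\tau\ge3$, then $\Phi\le2(n^{\tau-1}m^{\tau-2}k)^{1/\tau}$, and Theorem 2(c) applies.
- If $k\ge nm^2$, or if $k\ge nm$ and $\tau=2$, then $\Phi\le2\sqrt{nk}$, and Theorem 2(a) applies.

Theorem 2(a) also shows that $\mathcal R^*\ge c$, which absorbs the additive $-1$ in parts (b) and (c). ∎
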